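# The Price of Determinism for Universal Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal representation encodes an input $X\sim D$ before the prediction task is known. Hu, Jayant, Li, Okoroafor and Shetty (2026) proved that deterministic encoders match public-coin encoders in the worst case over classes of a given dual VC dimension. They asked whether this remains true class by class. We answer the question for every class and every distribution, and find a threshold at a factor of two in the error.

Every $b$-bit public-coin encoder can be replaced by a deterministic encoder of $b+O(\log(1/\gamma))$ bits whose Bayes error on every classification task is at most $2+\gamma$ times as large. The new encoder does not depend on the tasks, and the overhead does not depend on the domain, the number of labels, or the error. For the factor $2-\gamma$, in contrast, $2b-O(\log(1/\gamma))$ bits can be necessary. For the factor $1+\gamma$ and large $b$, the worst-case cost is $\Theta(b/\gamma^2)$ bits, while private coins still suffice with $b+O(\log(1/\gamma))$ bits. As consequences, we characterize deterministic representation length by dual metric entropy, and expected length by mutual information.

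**Keywords:** universal representations, derandomization, one-way communication complexity

## 1 Introduction

When a data point must be compressed before its use is known, the easiest encoders to design are random. Three settings illustrate this.

- *Hashed features.* Random projections and feature hashing (Charikar, 2002; Weinberger et al., 2009) serve a later task well on average over the hash function. Once the hash function is drawn, some tasks may be served badly.
- *Stochastic encoders.* The information bottleneck and its variational forms (Tishby et al., 1999; Alemi et al., 2017) measure a noisy representation by the information it carries. A discrete tokenizer has to pay in actual bits.
- *Protocols from minimax.* A good code for a known distribution of tasks is often easy to find. The minimax theorem combines such codes into a mixture that is good for every task, although no single code in the mixture need be.

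In all three settings, one would like to keep the guarantee while assigning one fixed code to each input. How many bits, and how much accuracy, does this cost?

We work in the model of Hu et al. (2026). An encoder sees $X\sim D$ and writes $b$ bits. A decoder sees these bits and a function $f$ from a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. The pair has error $\varepsilon$ if
$$\Pr[\mathsf{Dec}(\mathsf{Enc}(X),f)\ne f(X)]\le\varepsilon\qquad\text{for every }f\in\mathcal F .$$
The least possible $b$ for deterministic maps is $\mathrm{CC}^\to_{\det}(\mathcal F,D,\varepsilon)$. If both maps may use a shared seed, over which the error is averaged, the least length is $\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)$. If only the encoder is randomized, it is $\mathrm{CC}^\to_{\rm priv}(\mathcal F,D,\varepsilon)$.

The public-coin complexity of each class is understood. Let $\mathrm{Cov}(\varepsilon)$ be the supremum, over finitely supported distributions $Q$ on $\mathcal F$, of the $\varepsilon$-covering number of $\mathcal X$ in the distance $\mathbb E_{f\sim Q}|f(x)-f(x')|$.

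**Proposition 1.1** (Molinaro et al., 2015, as restated by Hu et al., 2026). *For a finite class on a finite domain,*
$$\log \mathrm{Cov}(4\varepsilon)-1\le\sup_D\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)\le\lceil\log\mathrm{Cov}(\varepsilon)\rceil .$$

For deterministic encoders, the known bound uses the dual VC dimension $d^*$. This is the largest number of functions in $\mathcal F$ that realize every label pattern as $x$ varies.

**Proposition 1.2** (Hu et al., 2026). *For every $D$ and $0<\varepsilon\le1/4$,*
$$\mathrm{CC}^\to_{\det}(\mathcal F,D,\varepsilon)\le\left\lceil d^*\log\left(\tfrac{4e}{\varepsilon}\log\tfrac1\varepsilon\right)\right\rceil .$$

This bound has the optimal order in the worst case over classes and distributions. For a particular class or distribution it can be far from the truth, and it is vacuous when $d^*=\infty$. The first open question of Hu et al. (2026, Section 8) is whether a deterministic partition can attain the class-specific public-coin length.

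### 1.1 Our Contributions

We derandomize the encoder itself, without reference to any class. A *task* is a map $f$ from $\mathcal X$ to distributions on a finite label set, and its label is $Y\sim f(X)$. Labels may thus be noisy, and there may be any number of them. The Bayes error of a representation $W$ on this task is
$$\mathrm{err}_W(f)=1-\mathbb E\max_y\Pr[Y=y\mid W].$$
For a public-coin encoder, $W$ consists of the seed and the message.

**Theorem 1.3 (Derandomization for all tasks at once).** *Let $D$ be any distribution, let $W$ come from a public-coin encoder of length $b$, and let $0<\gamma\le1/2$. Each of the following encoders $Z$ exists, with absolute constants in the $O(\cdot)$ terms.*

*(a) Deterministic, constant overhead. The length is $b+O(\log(1/\gamma))$, and every task satisfies*
$$\mathrm{err}_Z(f)\le(2+\gamma)\,\mathrm{err}_W(f).$$

*(b) Deterministic, smaller error. For any integer $k\ge1$, the length is $kb+O(k\log(1/\gamma))$, and every task satisfies*
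$$\mathrm{err}_Z(f)\le(1+k^{-1/2}+\gamma)\,\mathrm{err}_W(f).$$

*(c) Private coins. The length is $b+O(\log(1/\gamma))$, and every task satisfies*
$$\mathrm{err}_Z(f)\le(1+\gamma)\,\mathrm{err}_W(f).$$

*The same statements hold for any randomized representation $W$, with $b$ replaced by the logarithm of its effective size (Definition 3.1).*

In particular, for every class, distribution and error,
$$\mathrm{CC}^\to_{\det}(\mathcal F,D,2.01\,\varepsilon)-O(1)\le\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)\le\mathrm{CC}^\to_{\det}(\mathcal F,D,\varepsilon).$$
The factor two cannot be lowered.

**Theorem 1.4 (A threshold at two).** *Let $b\ge1$ be an integer, $0<\varepsilon\le1/4$, and $0<\gamma\le\gamma_0$, where $\gamma_0>0$ is an absolute constant. Each of the following holds for some $\mathcal F$ and $D$.*

*(a) $\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)\le b+1$ and $\mathrm{CC}^\to_{\det}(\mathcal F,D,(2-\gamma)\varepsilon)\ge2b-5\log(4/\gamma)$.*

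*(b) $\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)\le b+1$ and $\mathrm{CC}^\to_{\det}(\mathcal F,D,(1+\gamma)\varepsilon)=\Omega(b/\gamma^2)$.*

*(c) $\mathrm{CC}^\to_{\rm pub}(\mathcal F,D,\varepsilon)\le2$ and $\mathrm{CC}^\to_{\rm priv}(\mathcal F,D,(1+\gamma)\varepsilon)\ge2\log(1/\gamma)-O(1)$.*

Suppose that the error may grow by a factor $\alpha$. For $\alpha>2$, determinism costs $O_\alpha(1)$ extra bits. For $1+1/\sqrt2<\alpha<2$, the worst-case length is $2b\pm O_\alpha(1)$. For $\alpha=1+\gamma$ with $\gamma$ small and $b\ge\log(1/\gamma)$, it is $\Theta(b/\gamma^2)$.

The proof of Theorem 1.3 has two stages. The first removes the seed. We regard each value of $W$ as a codeword that lists a prediction for every task, and we sample $2^b\,\mathrm{poly}(1/\gamma)$ codewords. Sampling gives only additive accuracy, which is useless for tasks of very small error. A truncation and a minimax argument turn it into multiplicative accuracy outside a small remainder, and the remainder is the same for all tasks. Part of the remainder is spread so thinly that it can be charged to the final solution. The rest is an instance of half the complexity, on which we recurse (Section 4).

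The second stage fixes the message of each input. We use the theorem of Marcus, Spielman and Srivastava (2015) to preserve the covariance of the encoding noise. A pointwise inequality converts this into the factor $1+k^{-1/2}$ (Section 5).

#### 1.1.1 Additional Results

**A characterization for each class.** Proposition 1.1 holds for deterministic encoders, with upper bound $\log\mathrm{Cov}(\varepsilon/3)+O(1)$, on arbitrary domains and for real-valued classes (Corollary 7.1). This also gives a bound in terms of dual fat-shattering dimension, a possibility raised by Hu et al.

**Expected length.** A representation with mutual information $I$ can be replaced by a private-coin encoder of entropy $I+O(\log(I+2))$, or by a deterministic encoder of entropy $O(I+1)$. Every error grows by at most a constant factor (Theorem 7.2).

**Quantum features.** An encoding into $q$ qubits can be replaced by a deterministic one with $q+O(1)$ bits, again at a constant factor in the error (Corollary 7.3).

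### 1.2 Related work

**Universal representations.** The closest work is Hu et al. (2026), which supplies the model and the question. It builds on characterizations of one-way communication under product distributions (Kremer et al., 1999; Molinaro et al., 2015). Their greedy encoder is explicit and is generated by members of the class. Ours has neither property, but it competes with the best randomized encoder on every instance.

**Eliminating randomness.** Newman's (1991) argument samples seeds and sends the index of one of them. Here it yields a private-coin encoder with overhead $\log\log|\mathcal F|+\log(1/\varepsilon)+O(\log(1/\gamma))$. Theorem 1.3(c) removes the first two terms. For worst-case inputs, the equality function shows that a dependence on the problem size is unavoidable. Purification theorems (Dvoretzky et al., 1951; Aumann et al., 1983) remove private coins when the observation is atomless. We use one for the atomless part of $D$.

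**Sparsification.** For binary tasks, retaining few values of $W$ resembles vertex sparsification of quasi-bipartite networks (Andoni et al., 2014) and sparsification of sums of seminorms (Jambulapati et al., 2023). Those bounds grow at least linearly with the dimension, which here is $|\mathcal X|$. Truncating an $\ell_1$ distance by sampling its coordinates, as we do in Lemma 4.2, is a standard device (see Kushilevitz et al., 2000).

**Channel simulation and quantum messages.** With shared randomness, a representation can be simulated exactly with $I+O(\log(I+2))$ expected bits (Harsha et al., 2010; Li and El Gamal, 2018). Theorem 7.2 shows that the shared randomness is unnecessary if only classification errors must be approximately preserved. Boddu et al. (2023) convert quantum messages into public-coin messages in this model, and Corollary 7.3 uses the same measurement as they do.

## 2 Preliminaries

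**Notation and measurability.** We write $\log$ for the binary logarithm, $h_2$ for binary entropy, and $C,c$ for positive absolute constants. The domain $(\mathcal X,D)$ is any probability space, and all maps are measurable. Given $X$, labels are independent of representations. A private-coin encoder with $m$ messages is a map $\pi$ from $\mathcal X$ to distributions on $[m]$. Its Bayes error is
$$\mathrm{err}_\pi(f)=1-\sum_{i=1}^m\max_y\int\pi_i(x)f_y(x)\,dD(x).\tag{1}$$

### 2.1 Rademacher complexity

For a class $\mathcal H$ of bounded functions on a finite probability space, let
$$\mathfrak R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(w_i).$$
The $w_i$ are independent samples, and $\sigma$ always denotes independent uniform signs. Item (iii) below is due to Maurer (2016). For the others, see Shalev-Shwartz and Ben-David (2014, Chapter 26).

**Fact 2.1 (Rademacher facts).**

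*(i) $\mathbb E\sup_{h\in\mathcal H}\big(\mathbb Eh-\frac1m\sum_ih(w_i)\big)\le2\mathfrak R_m(\mathcal H)$.*

*(ii) $\mathfrak R_m$ is subadditive under sums of classes and unchanged by taking the closed convex hull. Composition with a $\Lambda$-Lipschitz function multiplies it by at most $\Lambda$.*

*(iii) Let $\psi:\mathbb R^L\to\mathbb R$ be $1$-Lipschitz in Euclidean norm, and let $v$ range over a class of $\mathbb R^L$-valued functions. Then $\mathbb E\sup_v\sum_i\sigma_i\psi(v(w_i))\le\sqrt2\,\mathbb E\sup_v\sum_{i,l}\sigma_{il}v_l(w_i)$.*

*(iv) For $t\in\mathbb R^m$, $\mathbb E\max_{l\in[L]}\sum_i\sigma_{il}t_i\le\sqrt{2\ln L}\,\|t\|_2$.*

### 2.2 Two selection theorems

**Fact 2.2** (Marcus et al., 2015, Theorem 1.4). *Let $v_1,\dots,v_n$ be independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^\top=I$ and $\mathbb E\|v_i\|^2\le\eta^2$ for each $i$. Then $\sum_iv_iv_i^\top\preceq(1+\eta)^2I$ with positive probability.*

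**Fact 2.3** (Dvoretzky et al., 1951). *Let $\mu$ be a finite atomless measure, let $\pi(x)$ be distributions on a finite set, and let $\phi(x,i)\in\mathbb R^n$ be bounded. Then some measurable $i(x)$ satisfies $\int\phi(x,i(x))\,d\mu=\int\sum_i\pi_i(x)\phi(x,i)\,d\mu$.*

## 3 Randomized representations

### 3.1 Effective size

A *randomized representation* is any random variable $W$ jointly distributed with $X$. The following quantity plays the role of its number of messages.

**Definition 3.1 (Effective size).** The effective size of $W$ is
$$K(W)=\sup_{\mathcal A}\sum_{A\in\mathcal A}\frac{\mathbb E\big[\Pr[X\in A\mid W]^2\big]}{D(A)},$$
where $\mathcal A$ ranges over finite partitions of $\mathcal X$ into sets of positive mass.

For finite variables, $K(W)$ is one plus the $\chi^2$-divergence of the joint law from the product of its marginals. Suppose that $W=(\omega,z)$ comes from a public-coin encoder with seed $\omega$ and $M$ possible messages $z$. The sum above then equals $\mathbb E_\omega\sum_z\sum_A\Pr[A\mid z,\omega]\Pr[z\mid A,\omega]$. Bounding the last factor by one gives
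$$K(W)\le M.\tag{2}$$

### 3.2 Instances and codebooks

Until Section 4.4, we fix finite sets $\mathcal X$ of inputs, $\mathcal W$ of messages, and $\mathcal T$ of tasks.

An *instance* is a nonnegative measure $\nu$ on $\mathcal X\times\mathcal W$. We write $|\nu|$ for its mass, $\nu(x)$ and $\nu(w)$ for its marginals, and $\nu[\phi]=\sum_{x,w}\nu(x,w)\phi(x,w)$. Inputs and messages of zero mass are ignored. Define
$$r_\nu(x,w)=\frac{\nu(x,w)}{\nu(x)\nu(w)},\qquad K(\nu)=\nu[r_\nu],\qquad\kappa(\nu)=|\nu|\max r_\nu .$$
Both parameters are unchanged by scaling $\nu$. If $\nu\ne0$, then $1\le K(\nu)\le\kappa(\nu)$, where the first inequality is Cauchy–Schwarz. We set $\kappa(0)=0$. If $\nu$ is the law of $(X,W)$, then $K(\nu)=K(W)$.

Let $\Omega$ be the set of vectors $u=(u_f)_{f\in\mathcal T}$ in which $u_f$ is a distribution on the labels of $f$. An input $x$ gives the vector $(f(x))_f\in\Omega$. A *codeword* is a vector of point masses, that is, a prediction for every task. A *codebook* is a nonempty set of codewords. Weights $Q:\mathcal T\to[0,\infty)$ define the pseudometric
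$$\rho_Q(u,v)=\sum_fQ(f)\,\tfrac12\|u_f-v_f\|_1$$
on $\Omega$. For a codeword $c$, the distance $\rho_Q(x,c)$ is the $Q$-weighted error of its predictions at $x$. We write $\rho_Q(x,\mathcal C)$ for the distance to the nearest member of a codebook $\mathcal C$.

Let $c^\nu_w$ be a codeword that predicts, for every task, a most likely label given $w$ under $\nu$. It does not depend on $Q$. Put
$$\ell_\nu(x,w)=\rho_Q(x,c^\nu_w),\qquad R_Q(\nu)=\nu[\ell_\nu].$$
Thus $R_Q(\nu)$ is the weighted Bayes error. Since Bayes predictions are optimal,
$$R_Q(\mu)\le\mu[\ell_\nu]\le R_Q(\nu)\qquad\text{whenever }\mu\le\nu.\tag{3}$$

## 4 Removing the shared seed

This section constructs one small codebook that works for every weighting of the tasks, and deduces Theorem 1.3(c).

**Theorem 4.1 (A universal codebook).** *Let $|\nu|=1$ and $0<\gamma\le1$. There is a codebook $\mathcal C$ with $|\mathcal C|\le CK(\nu)\gamma^{-13}$ such that, for every $Q$,*
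$$\nu[\rho_Q(x,\mathcal C)]\le(1+\gamma)R_Q(\nu).$$

### 4.1 Sampling serves most of the mass

For a task with label $Y$, not necessarily in $\mathcal T$, let $e_Y(w)=1-\max_y\Pr[Y=y\mid w]$. We first approximate a truncated version of $\ell_\nu$ by averages of such functions.

**Lemma 4.2 (Truncation).** *Let $|\nu|=1$, fix $Q$, and set $a(w)=\mathbb E[1-e^{-\ell_\nu(x,w)}\mid w]$. Some average $g$ of functions $e_Y$ satisfies $g\le a\le g+16g^2$.*

*Proof.* Let each $f\in\mathcal T$ arrive during $[0,1]$ according to an independent Poisson process of rate $Q(f)$. List the arrivals in order as $f_1,\dots,f_n$. This list defines a task with label $Y=(Y_1,\dots,Y_n)$, where the $Y_j\sim f_j(x)$ are independent given $x$. Let $g$ be the expectation of $e_Y$ over the list.

Fix $w$ and the list. Let $u_j$ be the probability, given $w$, that $j$ is the first index at which $Y_j$ differs from the prediction of $c^\nu_w$. Let $u=\sum_ju_j$. For fixed $x$, disagreements arrive at rate $\ell_\nu(x,w)$, so the expectation of $u$ over the list is $a(w)$. Also $e_Y(w)\le u$, which gives $g\le a$.

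If $u\le1/2$, the predicted label vector is a most likely one, and $e_Y(w)=u$.

Suppose that $u>1/2$. A label vector of probability above $1/2$ would have the unique most likely label in each coordinate, so it would be the predicted vector. Hence no such vector exists, and $e_Y(w)\ge1/2\ge u/2$. Moreover, $e_Y(w)\ge\max_je_{Y_j}(w)\ge\max_ju_j$. Therefore
$$u-e_Y(w)\le u-\max_ju_j\le\frac1u\sum_{i}u_i(u-u_i)\le4\sum_{i<j}u_iu_j .$$
In both cases, then, $u\le2e_Y(w)$ and $u-e_Y(w)\le4\sum_{i<j}u_iu_j$.

Take two independent inputs $x,x'$ given $w$, with independent labels along the same list. The sum $\sum_{i<j}u_iu_j$ is at most the probability that $x$ has a disagreement and that $x'$ has one strictly after the first disagreement of $x$. Condition on $x,x'$ and apply the strong Markov property at that first disagreement. The probability is at most $(1-e^{-\ell_\nu(x,w)})(1-e^{-\ell_\nu(x',w)})$, whose mean is $a(w)^2$.

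Taking expectations gives $a\le2g$ and $a-g\le4a^2\le16g^2$. ∎

**Lemma 4.3 (A common remainder).** *Let $\nu\ne0$ and $0<\delta\le1/2$. There are a codebook $\mathcal C$ with $|\mathcal C|\le C\kappa(\nu)\delta^{-9}$ and an instance $\nu'\le\nu$ with $|\nu'|\le\delta^2|\nu|/2$ such that, for every $Q$,*
$$(\nu-\nu')[\rho_Q(x,\mathcal C)]\le(\nu-\nu')[\ell_\nu]+\delta R_Q(\nu).$$

*Proof.* Normalize $|\nu|=1$ and write $r=r_\nu$ and $\kappa=\kappa(\nu)$. Set
$$t=\frac{\delta^3}{68},\qquad\eta=\frac{\delta t}2,\qquad L=\left\lceil(66/\eta)^2\right\rceil,\qquad m=\left\lceil(268/\eta)^2\kappa\ln L\right\rceil .$$
Then $m\le C\kappa\delta^{-9}$.

*Choosing the codebook.* Sample $w_1,\dots,w_m$ from the message marginal. Let $\mathcal G$ be the closed convex hull of the functions $e_Y$ over all tasks with label set $[L]$. For such a task, $\Pr[Y=l\mid w]=\sum_x\nu(x)r(x,w)f_l(x)$. Fact 2.1(ii)–(iv) and Jensen's inequality give
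$$\mathfrak R_m(\mathcal G)\le\frac{\sqrt2}{m}\sum_x\nu(x)\,\mathbb E\max_l\sum_i\sigma_{il}\,r(x,w_i)\le2\sqrt{\frac{\kappa\ln L}{m}} .$$
Here we used $\sum_{x,w}\nu(x)\nu(w)r(x,w)^2=K(\nu)\le\kappa$.

Let $\mathcal B$ consist of the functions $w\mapsto\mathbb E[v(x)\mid w]$ with $v\in[0,1]^{\mathcal X}$. In the same way,
$$\mathfrak R_m(\mathcal B)\le\frac1m\sum_x\nu(x)\,\mathbb E\Big|\sum_i\sigma_ir(x,w_i)\Big|\le\sqrt{\kappa/m}.$$
The map $s\mapsto s+16s^2$ is $33$-Lipschitz on $[0,1]$. Hence the class
$$\Xi=\{(a'-g-16g^2)_+:\ a'\in\mathcal B,\ g\in\mathcal G\}$$
has $\mathfrak R_m(\Xi)\le67\sqrt{\kappa\ln L/m}\le\eta/4$. By Fact 2.1(i), we can fix a sample such that the mean of every $\xi\in\Xi$ exceeds its sample average by at most $\eta/2$. Let $\mathcal C=\{c^\nu_{w_1},\dots,c^\nu_{w_m}\}$.

*Reducing the number of labels.* Let $Y$ be any label and let $s$ be a uniformly random map from its values to $[L]$. We claim that
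$$0\le e_Y(w)-\mathbb E_s\,e_{s(Y)}(w)\le L^{-1/2}.$$
Suppose that the heaviest bucket given $w$ has mass $S$ and contains labels of probabilities $p_1\ge p_2\ge\cdots$. Then $0\le e_Y(w)-e_{s(Y)}(w)\le S-p_1$, and $(S-p_1)^2\le\sum_{i\ne j}p_ip_j$. The last sum is at most the total weight of colliding ordered pairs of distinct labels, whose expectation is at most $1/L$. This proves the claim.

Together with Lemma 4.2, it shows that for each $Q$ there is $g\in\mathcal G$ with
$$g\le a\le g+16g^2+\eta/2.\tag{4}$$

*One weighting.* Fix $Q$ with $R_Q(\nu)\le t$, so that $\nu[a]\le t$. Put $h(x)=\rho_Q(x,\mathcal C)$ and $a'(w)=\mathbb E[1-e^{-h(x)}\mid w]$.

Since $h\le\ell_\nu(\cdot,w_i)$, we have $a'(w_i)\le a(w_i)$ for all $i$. By (4), the function $\xi=(a'-g-16g^2)_+$ is at most $\eta/2$ on the sample. Therefore $\nu[\xi]\le\eta$, and
$$a'\le a+16a^2+\xi .$$
Let $G=\{w:a(w)\le\delta/32\}$. Its complement has mass at most $32t/\delta$, and
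$$\nu[\mathbf 1_G(a'-a)]\le\delta t/2+\eta=\delta t .$$
Define $\theta(x,w)=\mathbf 1_G(w)e^{-h(x)}$. Concavity of $s\mapsto1-e^{-s}$ gives $e^{-h}(h-\ell_\nu)\le(1-e^{-h})-(1-e^{-\ell_\nu})$. It follows that
$$\nu[\theta\,(h-\ell_\nu)]\le\delta t,\qquad\nu[1-\theta]\le\frac{32t}{\delta}+\nu[\mathbf 1_Ga']\le\frac{34t}\delta=\frac{\delta^2}2.\tag{5}$$

*All weightings.* Let $\Theta$ be the compact convex set of $\theta\in[0,1]^{\mathcal X\times\mathcal W}$ with $\nu[1-\theta]\le\delta^2/2$. The function
$$\Phi(\theta,Q)=\nu\big[\theta\,(\rho_Q(x,\mathcal C)-\ell_\nu)\big]-\delta R_Q(\nu)$$
is continuous and affine in $\theta$. It is concave and positively homogeneous in $Q$, because $\rho_Q(x,\mathcal C)$ is a minimum of linear functions.

If $R_Q(\nu)>0$, rescale $Q$ so that $R_Q(\nu)=t$. Then (5) gives $\min_\theta\Phi(\theta,Q)\le0$. If $R_Q(\nu)=0$, then (5) applies to all positive multiples of $Q$ and gives the same conclusion.

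By the minimax theorem on $\Theta$ and the simplex of weights, one $\theta$ has $\Phi(\theta,Q)\le0$ for every $Q$. Take $\nu'=(1-\theta)\nu$. ∎

### 4.2 Thin parts and the recursion

The remainder $\nu'$ has small mass, but $\kappa(\nu')$ need not be small. We next remove the part responsible for this.

Call $\tau\le\nu$ *$\delta$-thin in $\nu$* if $\tau=\tau_1+\tau_2$ for instances satisfying $\tau_1(x)\le\delta\nu(x)$ for all $x$ and $\tau_2(w)\le\delta\nu(w)$ for all $w$. A thin part needs no codewords of its own.

**Lemma 4.4 (Charging a thin part).** *Let $\tau$ be $\delta$-thin in $\nu$, and let $h:\Omega\to[0,\infty)$ be $1$-Lipschitz for $\rho_Q$. Then*
$$\tau[h(x)]\le\tau[\ell_\nu]+\delta R_Q(\nu)+2\delta\,\nu[h(x)].$$

*Proof.* First, $\tau_1[h]\le\delta\nu[h]$. The Lipschitz property gives both
$$\tau_2[h]\le\tau_2[\ell_\nu]+\delta\sum_w\nu(w)h(c^\nu_w)\qquad\text{and}\qquad\sum_w\nu(w)h(c^\nu_w)\le\nu[\ell_\nu+h].$$
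Combining the three inequalities proves the lemma. ∎

We produce thin parts by *peeling*. Assign a threshold to every input and message. While some input or message has a current marginal that is positive and at most its threshold, delete all pairs containing it. Each input or message triggers at most one deletion, whose mass is at most its threshold. In the remaining instance, every nonzero marginal exceeds its threshold.

**Proposition 4.5 (Bounded density).** *Let $\nu\ne0$ and $0<\delta\le1/10$. There is a codebook with $|\mathcal C|\le C\kappa(\nu)\delta^{-9}$ such that $\nu[\rho_Q(x,\mathcal C)]\le(1+5\delta)R_Q(\nu)$ for every $Q$.*

*Proof.* Put $\nu_0=\nu$ and $\delta_i=\delta/(2(i+1)^2)$, so that $\sum_i\delta_i\le\delta$.

Given $\nu_i\ne0$, apply Lemma 4.3 with $\delta_i$ to obtain $\mathcal C_i$ and $\nu_i'$. Peel $\nu_i'$ with thresholds $\delta_i\nu_i(x)$ and $\delta_i\nu_i(w)$, and let $\nu_{i+1}$ be what remains. The deleted part is $\delta_i$-thin in $\nu_i$.

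We have $|\nu_{i+1}|\le\delta_i^2|\nu_i|/2$ and $r_{\nu_{i+1}}\le r_{\nu_i}/\delta_i^2$. Hence $\kappa(\nu_{i+1})\le\kappa(\nu_i)/2$. Nonzero instances have $\kappa\ge1$, so the process reaches the zero instance. The codebook $\mathcal C=\bigcup_i\mathcal C_i$ has size at most
$$\sum_iC2^{-i}\kappa(\nu)\delta_i^{-9}=O(\kappa(\nu)\delta^{-9}).$$

Fix $Q$ and let $h=\rho_Q(\cdot,\mathcal C)$ be the distance to this final codebook. Lemmas 4.3 and 4.4, followed by (3), give
$$\begin{aligned}(\nu_i-\nu_{i+1})[h]&\le(\nu_i-\nu_{i+1})[\ell_{\nu_i}]+2\delta_i\big(R_Q(\nu_i)+\nu_i[h]\big)\\&\le R_Q(\nu_i)-R_Q(\nu_{i+1})+2\delta_i\big(R_Q(\nu)+\nu[h]\big).\end{aligned}$$
Summing over $i$ yields $(1-2\delta)\nu[h]\le(1+2\delta)R_Q(\nu)$. This implies the claim for $\delta\le1/10$. ∎

### 4.3 Splitting into scales

*Proof of Theorem 4.1.* Let $\delta=\gamma/16$. Define $\beta(w)=\mathbb E[r_\nu\mid w]$ and $\alpha(x)=\mathbb E[\beta(w)\mid x]$, so that $\nu[\alpha]=K(\nu)$.

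Delete the pairs with $r_\nu(x,w)>\beta(w)/\delta$ and those with $\beta(w)>\alpha(x)/\delta$. By Markov's inequality, the deleted part is $\delta$-thin in $\nu$.

Split the remaining pairs into pieces indexed by $j\in\mathbb Z$, according to $2^j\le\alpha(x)<2^{j+1}$. Peel piece $j$ with thresholds
$$\delta\,\nu(x)\qquad\text{and}\qquad\tfrac14\delta^2\,2^{-j}\beta(w)\,\nu(w),$$
and call the result $\nu_j$.

Each input occurs in at most one piece. A message $w$ occurs in piece $j$ only if $2^{-j}\beta(w)<2/\delta$. Its thresholds in these pieces therefore sum to at most $\delta\nu(w)$. Consequently, $\tau=\nu-\sum_j\nu_j$ is $2\delta$-thin in $\nu$.

The thresholds and the bound $r_\nu\le\beta(w)/\delta$ give $r_{\nu_j}\le4\cdot2^j\delta^{-4}$. Hence
$$\sum_j\kappa(\nu_j)\le4\delta^{-4}\sum_j2^j|\nu_j|\le4\delta^{-4}K(\nu).$$
Apply Proposition 4.5 to each nonzero $\nu_j$; at least one exists because $|\tau|\le4\delta<1$. The union $\mathcal C$ of the resulting codebooks has size $O(K(\nu)\delta^{-13})$.

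For $h=\rho_Q(\cdot,\mathcal C)$, Lemma 4.4 and (3) give
$$\nu[h]\le\tau[\ell_\nu]+2\delta R_Q(\nu)+4\delta\nu[h]+(1+5\delta)\sum_j\nu_j[\ell_\nu]\le(1+7\delta)R_Q(\nu)+4\delta\nu[h].$$
Finally, $(1+7\delta)/(1-4\delta)\le1+\gamma$. ∎

### 4.4 From a codebook to an encoder

*Proof of Theorem 1.3(c).* By (2), it suffices to construct an encoder with $m=\lceil CK(W)\gamma^{-13}\rceil$ messages.

In the finite setting, apply Theorem 4.1 to the law of $(X,W)$. Consider maps $\mathcal X\to\mathcal C$, with the decoder that reads its prediction from the codeword. For every $Q$, the nearest-codeword map has weighted error at most $(1+\gamma)\sum_fQ(f)\mathrm{err}_W(f)$. By minimax, a mixture of maps has error at most $(1+\gamma)\mathrm{err}_W(f)$ for each $f\in\mathcal T$. All these maps share one decoder, so the mixture needs only private coins.

We now remove the finiteness assumptions. The private-coin encoders with $m$ messages form a weakly compact subset of $L^2(D)^m$, and (1) is weakly continuous. It is therefore enough to serve any finite set of tasks. Bayes errors are continuous under uniform approximation of the task, so we need only consider tasks $f$ with finitely many values $f(x)$.

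Finitely many such tasks are constant on the cells of a finite partition. Replace $X$ by its cell, which does not increase $K(W)$. The law of $X$, the effective size, and the relevant Bayes errors are now expectations of finitely many bounded functions of the posterior $(\Pr[X=x\mid W])_x$. By Carathéodory's theorem, a finite mixture of posteriors has the same expectations. This puts us in the finite setting. ∎

## 5 Removing the private coins

**Theorem 5.1 (Rounding).** *Let $\pi$ be a private-coin encoder with $m$ messages, let $k\ge1$ be an integer, and let $0<\eta\le1$. There is a deterministic encoder $Z$ with at most $m^k+km/\eta^2$ values such that every task satisfies*
$$\mathrm{err}_Z(f)\le(1+k^{-1/2}+6\eta)\,\mathrm{err}_\pi(f).$$

*Proof.* For $\mathbf i\in[m]^k$, define
$$v(x,\mathbf i)=(\mathbf e_{i_1}-\pi(x),\dots,\mathbf e_{i_k}-\pi(x))\in\mathbb R^{km},$$
where the $\mathbf e_i$ are standard basis vectors. Let $\Sigma(x)=\mathbb E\,vv^\top$ when $i_1,\dots,i_k$ are drawn independently from $\pi(x)$, and let $\bar\Sigma=\int\Sigma(x)\,dD$.

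*The encoder.* We find a union $E$ of at most $km/\eta^2$ atoms of $D$, and a map $\mathbf i(x)$, such that
$$\int_{E^c}v(x,\mathbf i(x))\,v(x,\mathbf i(x))^\top dD\preceq\int_{E^c}\Sigma(x)\,dD+3\eta\bar\Sigma.\tag{6}$$
On the atomless part of $D$, Fact 2.3 makes the two integrals equal.

There are at most countably many atoms, and we treat each as a point. Work in the range of $\bar\Sigma$. Associate to the atom $x$ the random vector $\sqrt{D(x)}\,\bar\Sigma^{-1/2}v(x,\mathbf i)$. The expected squared norms of these vectors sum to at most $km$. Let $E$ contain the atoms whose expected squared norm exceeds $\eta^2$.

Take any finite set $A$ of the other atoms. Add constant vectors of norm at most $\eta$ until the second-moment matrices sum to the identity. Since $(1+\eta)^2\le1+3\eta$, Fact 2.2 gives choices with
$$\sum_{x\in A}D(x)\,vv^\top\preceq\sum_{x\in A}D(x)\Sigma(x)+3\eta\bar\Sigma .$$
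If there are infinitely many atoms, let $A$ increase and pass to a subsequence on which each atom's choice stabilizes. Dominated convergence then gives (6).

The encoder names the atom when $x\in E$ and outputs $\mathbf i(x)$ otherwise.

*The error.* Fix a task $f$. Let $c_i$ be the standard basis vector of the Bayes prediction for message $i$ of $\pi$. Define
$$p(x)=\sum_i\pi_i(x)c_i,\qquad q(x)=\frac1k\sum_{j=1}^kc_{i_j(x)},\qquad V(x)=1-\|p(x)\|^2,\qquad\bar V=\int V\,dD .$$
Then $\mathrm{err}_\pi(f)=\int(1-\langle f,p\rangle)\,dD$. Since $\|f(x)\|\le1$, we have $V\le2(1-\|p\|)\le2(1-\langle f,p\rangle)$. Thus $\bar V\le2\,\mathrm{err}_\pi(f)$.

Note that $V(x)=\sum_i\pi_i(x)\|c_i-p(x)\|^2$. Test (6) on the vector whose $j$-th block is $(c_{i,y})_i$ and whose other blocks vanish, and sum over labels $y$. Repeat with every block equal to $(c_{i,y}/k)_i$. This gives
$$\int_{E^c}\|c_{i_j(x)}-p\|^2\le\int_{E^c}V+3\eta\bar V,\qquad\int_{E^c}\|q-p\|^2\le\frac1k\Big(\int_{E^c}V+3\eta\bar V\Big).\tag{7}$$
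We have $\|c_i-p\|^2=V+2\langle p,p-c_i\rangle$. Averaging the first inequality over $j$ therefore shows
$$\int_{E^c}\langle p,p-q\rangle\le\tfrac32\eta\bar V.\tag{8}$$

Let $s=k^{-1/2}$. Cauchy–Schwarz and the inequality $z-s\le(z^2-s^2)/(2s)$ give, pointwise,
$$\begin{aligned}(1-\langle f,q\rangle)-(1+s)(1-\langle f,p\rangle)&=\langle f,\,sp+p-q\rangle-s\\&\le\frac{\|sp+p-q\|^2-s^2}{2s}\\&=-\frac s2V+\langle p,p-q\rangle+\frac{\|p-q\|^2}{2s}.\end{aligned}$$
Integrate over $E^c$ using (7) and (8). The terms $\int_{E^c}V$ cancel because $1/(sk)=s$. What remains is at most $3\eta\bar V\le6\eta\,\mathrm{err}_\pi(f)$.

Outside $E$, the decoder knows $q$. Drawing its prediction from $q$ gives conditional error $1-\langle f,q\rangle$. On an atom of $E$, it can attain error $1-\max_yf_y\le1-\langle f,p\rangle$. The Bayes decoder does at least as well as this decoder, which proves the theorem. ∎

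*Proof of Theorem 1.3(a) and (b).* Apply part (c) with $\gamma/4$, and then Theorem 5.1 with $\eta=\gamma/24$. The error factor is
$$(1+\gamma/4)(1+k^{-1/2}+\gamma/4)\le1+k^{-1/2}+\gamma,$$
and the length is $kb+O(k\log(1/\gamma))$. Part (a) is the case $k=1$. ∎

## 6 Lower bounds

We prove Theorem 1.4 using labels $\pm1$. Each example has public-coin error at most some $\varepsilon_0\ge1/4$. To reach a given $\varepsilon\le1/4$, add one input of mass $1-\varepsilon/\varepsilon_0$ on which every function equals $1$. Giving this input its own message costs at most one bit and reduces the public-coin error to at most $\varepsilon$. Every encoder still incurs at least $\varepsilon/\varepsilon_0$ times its Bayes error on the original domain. It therefore suffices to treat $\varepsilon_0$.

### 6.1 Rows and columns

*Proof of Theorem 1.4(a).* Let $N=2^b$ and let $D$ be uniform on $[N]^2$. Let $\mathcal F$ contain every $f$ for which there are balanced functions $s_1,s_2:[N]\to\{\pm1\}$ with
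$$f(x)\in\{s_1(x_1),s_2(x_2)\}\qquad\text{for all }x .$$
The public coin chooses $j\in\{1,2\}$, the encoder sends $x_j$, and the decoder outputs $s_j(x_j)$. The two signs differ with probability $1/2$, so the error is $\varepsilon_0=1/4$.

Consider a partition with $M$ cells, and put $\eta=(\gamma/4)^2$. For $x$ in a cell $A$, call coordinate $j$ *light* if at most $\eta|A|$ points of $A$ share the value $x_j$. Each cell has at most $\eta^{-2}$ points with no light coordinate.

Let $j(x)$ be a light coordinate when one exists, and let $j(x)=1$ otherwise. Choose $s_1,s_2$ independently and uniformly among balanced functions, and set $f(x)=s_{j(x)}(x_{j(x)})$. Then $f\in\mathcal F$.

The points with a light coordinate contribute $\sum_{j,v}\lambda_{j,v}s_j(v)$ to the mean of $f$ on $A$, where $0\le\lambda_{j,v}\le\eta$ and $\sum_{j,v}\lambda_{j,v}\le1$. Distinct signs have nonpositive correlation, so this contribution has second moment at most $\eta$. Some choice of $f$ therefore satisfies
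$$1-2\,\mathrm{err}(f)\le\sqrt\eta+\frac{M}{\eta^2N^2}.$$
If the partition has error at most $(2-\gamma)/4$, the left side is at least $\gamma/2$. This forces $M\ge(\gamma/4)^5N^2$. ∎

### 6.2 Factors close to one

*Proof of Theorem 1.4(b).* Let $N=2^b$ and $n=\lfloor(40\gamma)^{-2}\rfloor$, which is large when $\gamma_0$ is small. Let $D$ be uniform on $[N]^n$. The public-coin encoder sends a uniformly chosen coordinate. Let $\mathcal F$ contain all functions on which its Bayes error is at most
$$\varepsilon_0=\frac12-\frac1{40\sqrt n}.$$

Let $Z$ be a deterministic encoder with at most $N^{n/4}$ values, and draw $X'$ independently from the cell of $X$. Let $\bar p$ be the average over $j$ of $\Pr[X_j\ne X'_j]$. Fano's inequality and concavity give
$$\tfrac34nb\le H(X\mid Z)\le\sum_jH(X_j\mid Z)\le n\big(h_2(\bar p)+\bar p\,b\big).$$
Hence $h_2(\bar p)+\bar p\ge3/4$, which implies $\bar p\ge1/8$.

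Let $S(x)=\frac1n\sum_js_j(x_j)$, with all signs $s_j(v)$ independent and uniform. If $x$ and $x'$ differ in $r$ coordinates, then $n(S(x)-S(x'))$ is a sum of $2r$ independent signs. By Khintchine's inequality, its expected absolute value is at least $\sqrt r\ge r/\sqrt n$. We can therefore fix signs with $\mathbb E|S(X)-S(X')|\ge1/(8\sqrt n)$. If $\mu(Z)$ is a median of $S$ on the cell $Z$, the triangle inequality gives
$$\mathbb E|S-\mu(Z)|\ge\frac1{16\sqrt n}.$$

Order each cell by $S$. Let $f=-1$ on its lower half and $f=1$ on its upper half, giving a middle point either label. Then $f\cdot(S-\mu)=|S-\mu|$. Each cell is balanced up to one point, so $\mathbb E\,|\mathbb E[f\mid Z]|\le2^{-3n/4}$. For large $n$,
$$\mathbb E[fS]\ge\frac1{16\sqrt n}-2^{-3n/4}\ge\frac1{20\sqrt n}.$$
The public-coin decoder $s_j(x_j)$ has error $(1-\mathbb E[fS])/2\le\varepsilon_0$, so $f\in\mathcal F$. However,
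$$\mathrm{err}_Z(f)\ge\frac{1-2^{-3n/4}}2>\frac12-\frac1{80\sqrt n}\ge(1+\gamma)\varepsilon_0 .$$
More than $nb/4$ bits are therefore necessary. ∎

*Proof of Theorem 1.4(c).* Let $D$ be the standard Gaussian on $\mathbb R^n$, and let $\mathcal F$ contain $f_v(x)=\mathrm{sign}\langle v,x\rangle$ for unit vectors $v$. Sending $f_u(x)$ for a public uniform unit vector $u$ allows error
$$\frac12-\frac1\pi\,\mathbb E\arcsin|\langle u,v\rangle|\le\varepsilon_0:=\frac12-\frac c{\sqrt n},$$
where we may take $c\le1/4$. Choose $n=\lfloor(c/\gamma)^2\rfloor$, so that $(1+\gamma)\varepsilon_0<1/2$.

Suppose that a private-coin encoder $\pi$ has $m<n$ messages. The map $v\mapsto(\mathbb E[\pi_i(X)f_v(X)])_{i\in[m]}$ is continuous and odd on the sphere. By the Borsuk–Ulam theorem it vanishes at some $v$, and then $\mathrm{err}_\pi(f_v)=1/2$. Hence $n$ messages are necessary. ∎

## 7 Extensions and implications

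### 7.1 Dual metric entropy

For $\mathcal F\subseteq[0,1]^{\mathcal X}$, allow predictions in $[0,1]$ and measure expected absolute error. For binary classes this gives the same complexity as before.

**Corollary 7.1 (A deterministic characterization).** *For every $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $\varepsilon>0$,*
$$\log\mathrm{Cov}(4\varepsilon)-1\le\sup_D\mathrm{CC}^\to_{\det}(\mathcal F,D,\varepsilon)\le\log\mathrm{Cov}(\varepsilon/3)+O(1).$$

*Proof.* The lower bound is the packing argument behind Proposition 1.1. Fix $Q$, and let $D$ be uniform on a maximal set of points at pairwise distance greater than $4\varepsilon$. This set is a $4\varepsilon$-cover. For a representation of error $\varepsilon$, at least half of its points have $Q$-averaged error at most $2\varepsilon$. No two of those points can share a code.

For the upper bound, we use the reduction to thresholds of Hu et al. (2026, Appendix E.1). Decoding by conditional medians shows that the optimal absolute error from a representation $W$ is
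$$\int_0^1\mathrm{err}_W(\mathbf 1\{f\ge\theta\})\,d\theta .$$
The factors in Theorems 1.3 and 5.1 therefore apply to absolute error as well.

Fix $D$ and a finite subclass, and let $N=\mathrm{Cov}(\varepsilon/3)$. For every $Q$ on the subclass, sending the nearest point of a cover gives $Q$-averaged error at most $\varepsilon/3$. By convex separation, a finite mixture of these $N$-message representations has error at most $0.35\varepsilon$ on each function. Theorem 1.3(c) gives a private-coin encoder with $O(N)$ messages and error at most $0.4\varepsilon$.

The optimal absolute error $\min_c\sum_i\int\pi_i|f-c_i|\,dD$ is weakly continuous in $\pi$, because the functions $|f-c_i|$ range over a norm-compact set. Weak compactness therefore gives one such encoder for all of $\mathcal F$. Finally, apply Theorem 5.1 with $k=1$ and $\eta=1/12$. ∎

Haussler (1995) proved $\mathrm{Cov}(\varepsilon)\le e(d^*+1)(2e/\varepsilon)^{d^*}$. Thus $d^*\log(1/\varepsilon)+O(d^*)$ bits suffice for binary classes, matching the lower bound of Hu et al. up to $O(d^*)$.

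Mendelson and Vershynin (2003) proved $\log\mathrm{Cov}(\varepsilon)\le C\,\mathrm{fat}^*_{c\varepsilon}\log(2/\varepsilon)$ for $0<\varepsilon<1$, where $\mathrm{fat}^*$ is the fat-shattering dimension of the dual class. A bound of the same form, plus $O(1)$, now holds for deterministic representation length.

### 7.2 Expected length

**Theorem 7.2 (Entropy and mutual information).** *Let $X$ and $W$ take finitely many values, let $I=I(X;W)$, and let $0<\gamma\le1/2$.*

*(a) Some private-coin encoder has $H(Z)\le I+O(\log((I+2)/\gamma))$ and $\mathrm{err}_Z(f)\le(1+\gamma)\,\mathrm{err}_W(f)$ for every task.*

*(b) Some deterministic encoder has $H(Z)=O(I+1)$ and $\mathrm{err}_Z(f)\le5\,\mathrm{err}_W(f)$ for every task.*

Every encoder satisfies $H(Z)\ge I(X;Z)$. So the least mutual information compatible with a family of error constraints determines the least expected code length, up to the stated losses.

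*Proof.* Let $\nu$ be the joint law, fix a finite set of tasks, and let $0<\delta\le1/10$. Give each pair the level $J=\max\{0,\lceil\log r_\nu\rceil\}$. Since $r\log(1/r)<1$ on $(0,1]$, we have $\nu[J]\le I+2$.

Peel the pairs of level $j$ with thresholds $\delta_j\nu(x)$ and $\delta_j\nu(w)$, where $\delta_j=\delta/(2(j+1)^2)$. Call the result $\nu_j$. The total deleted part is $\delta$-thin, and $\kappa(\nu_j)\le2^j\delta_j^{-2}$. For each nonzero $\nu_j$, Proposition 4.5 gives a codebook with
$$|\mathcal C_j|\le C2^j(j+1)^4\delta^{-11}.\tag{9}$$

For $\lambda\ge0$, the function $h=\min_j\{\rho_Q(\cdot,\mathcal C_j)+\lambda j\}$ is nonnegative and $1$-Lipschitz. Lemma 4.4 and (3) give
$$(1-2\delta)\,\nu[h]\le(1+6\delta)R_Q(\nu)+\lambda(I+2).$$
Hence $\nu[h]\le(1+10\delta)\big(R_Q(\nu)+\lambda(I+2)\big)$.

Minimax over $(Q,\lambda)$ now gives a private-coin encoder that sends a level $J'$ and a member of $\mathcal C_{J'}$. It increases each error by a factor of at most $1+10\delta$, and $\mathbb EJ'\le(1+10\delta)(I+2)$. There are finitely many levels, and (9) does not depend on the tasks. Compactness extends the conclusion to all tasks.

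For (a), take $\delta=\gamma/(10(I+2))$, so that $\mathbb EJ'\le I+3$. The entropy bound follows from (9), Jensen's inequality, and $H(J')\le\log(e(\mathbb EJ'+1))$.

For (b), take $\delta=1/100$ and put $n(x)=\lfloor2\,\mathbb E[J'\mid x]\rfloor$. At input $x$, condition the encoder on $J'\le n(x)$. This event has probability at least $1/2$, so every error at most doubles.

The inputs with $n(x)=n$ now use $O(2^n(n+1)^4)$ messages. Apply Theorem 5.1 to each such group with $k=1$ and $\eta=1/24$, and send $n$ together with the resulting code. The total error factor is at most $1.1\cdot2\cdot2.25<5$. The entropy is $O(\mathbb E\,n(X)+1)=O(I+1)$. ∎

### 7.3 Quantum representations

**Corollary 7.3.** *Let $\mathcal X$ be finite. Suppose that inputs are encoded into $q$ qubits, without shared entanglement, so that each $f\in\mathcal F\subseteq\{0,1\}^{\mathcal X}$ can be predicted by a measurement with error at most $\varepsilon$ under $D$. Then, for $0<\gamma\le1/2$,*
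$$\mathrm{CC}^\to_{\det}(\mathcal F,D,(4+\gamma)\varepsilon)\le q+O(\log(1/\gamma)).$$

*Proof.* Following König and Terhal (2008) and Boddu et al. (2023), let $W\in\mathcal X$ be the outcome of the pretty good measurement $(E_w)$ for guessing $X$. Outputting $f(W)$ implements the pretty good measurement for $f(X)$. Its success probability is at least the square of the optimal one (Barnum and Knill, 2002), so $\mathrm{err}_W(f)\le2\varepsilon$. Moreover,
$$K(W)=\sum_{w,x}\Pr[x\mid w]\Pr[w\mid x]\le\sum_w\operatorname{tr}E_w\le2^q .$$
Apply Theorem 1.3(a) with $\gamma/2$. ∎

## 8 Discussion

Once the input distribution is fixed, the two sources of randomness behave differently. A shared seed saves only a constant number of bits over private coins, for any fixed relative slack in the error. Private coins are worth a factor of two in the error, and recovering any fixed part of that factor can double the length. When a constant-factor loss in error is acceptable, any upper bound proved with a randomized encoder also holds for a single partition.

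Three questions remain. First, the factor by which the number of private-coin messages must grow is between $\Omega(\gamma^{-2})$ and $O(\gamma^{-13})$, and we have not optimized the upper exponent. Second, for error factors below $1+1/\sqrt2$, we know the multiplicative cost in length only up to a constant. Third, our encoders are shown to exist for a known $D$, and we give no efficient procedure for finding them. It would be useful to know when a trained stochastic encoder can be converted into such a code efficiently.
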